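# Off-Policy Evaluation via the Rectified Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear features and no redundant constraints, the unbiased DICE estimators of Yang et al. (2020) all reduce to LSTDQ, which can be singular even when the value function is linear and the data have good coverage. We ask what happens when positivity and normalization are kept. For a linear critic with $k$ features, a dual variable consisting of one rectified unit can satisfy the constraints on every well-covered problem, and every solution gives the exact policy value when the value function is linear. We then determine, up to logarithmic factors, how many dual features a linear parametrization needs for the same guarantee. The answer is $k^t$, where $t$ is an explicit odd integer of order $\log C/\sqrt{1-\gamma}$ for large coverage coefficient $C$ and discount $\gamma$ near one. For $\gamma=0.99$ and $C=10$, it is $k^{19}$. The saving has a computational price: finding the rectified solution is PPAD-complete.

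## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from transitions collected in some other way. The DICE estimators (Nachum et al., 2019; Zhang et al., 2020a,b) do so by reweighting the observed rewards. Yang et al. (2020) derived these estimators from one regularized Lagrangian, with a critic $Q$ and a dual weight $\zeta$. Their best variant, BestDICE, requires $\zeta$ to be nonnegative and to have mean one. They call these constraints redundant, because the exact solution already satisfies them.

Yang et al. also show that, without the two constraints, linear parametrization turns every unbiased configuration into LSTDQ (Lagoudakis and Parr, 2003). This leaves out the variant they recommend. Are the constraints still redundant when the critic is linear? If they are not, how many additional dual features would it take to replace them?

The answer depends on how positivity is imposed. We prove three results.

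1. If $\zeta$ is a clipped affine function of the critic's $k$ features, the constraints always have a solution. The true density ratio need not be realizable, and the error bound involves no condition number (Theorem 1).
2. A linear class with the same feasibility guarantee needs dimension $k^{t+o(1)}$, and we compute $t$ exactly (Theorem 2, the main result). Polynomial features are optimal among all features, up to logarithmic factors. Imposing positivity by squaring an affine function fails at the same coverage level as LSTDQ.
3. Finding the clipped solution is PPAD-complete for every fixed rational discount factor (Theorem 3).

As in the bias analysis of Yang et al., all statements concern the limit of infinite data.

## 2 Background

### 2.1 Policy Evaluation

Let $X$ be a finite set of state-action pairs, of any size, and let $\gamma\in(0,1)$. The target policy induces a transition kernel $P$ and an initial distribution $\mu$ on $X$. For a reward function $R$, the action values and the policy value are given by
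$$Q^\pi=R+\gamma PQ^\pi,\qquad \rho=(1-\gamma)\,\mathbb E_\mu[Q^\pi].$$
The data distribution is $D$, and $\mathbb E$ without a subscript is taken under $D$. A *problem* consists of these objects and a feature map $\phi:X\to\mathbb R^k$. An *affine* function is one of the form $b+v\cdot\phi$.

The *coverage* $\kappa$ of a problem is the least number such that
$$\mu(x')\le\kappa D(x')\quad\text{and}\quad P(x'\mid x)\le\kappa D(x')\qquad\text{for all }x,x'.$$
This is the pushforward condition of Xie and Jiang (2021), stated for one policy. It bounds the true density ratio by $\kappa$, and $\kappa$ is finite whenever $D$ has full support.

### 2.2 The Regularized Lagrangian with a Linear Critic

Yang et al. maximize over $\zeta$, and minimize over $Q$ and $\lambda$, the objective
$$(1-\gamma)\mathbb E_\mu[Q]+\lambda+\mathbb E[\zeta\,(\alpha_RR+\gamma PQ-Q-\lambda)]+\alpha_Q\mathbb E[f_1(Q)]-\alpha_\zeta\mathbb E[f_2(\zeta)],\tag{1}$$
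where $f_1,f_2$ are convex regularizers. BestDICE takes $\alpha_Q=0$ and $\zeta\ge0$, and reports the dual estimate $\hat\rho_\zeta=\mathbb E[\zeta R]$.

Let $Q=w\cdot\phi$ and $\alpha_Q=0$. The inner infimum is $-\infty$ unless
$$\mathbb E[\zeta]=1,\qquad \mathbb E[\zeta\,(\phi-\gamma P\phi)]=(1-\gamma)\mathbb E_\mu[\phi].\tag{2}$$
We call such a $\zeta$ *feasible*. The coefficients $\alpha_R$ and $\alpha_\zeta$ only select among feasible weights.

When $\kappa<\infty$, define $\zeta^+$ on the support of $D$ by
$$D(x')\zeta^+(x')=(1-\gamma)\mu(x')+\gamma\sum_xD(x)\zeta(x)P(x'\mid x).$$
For every function $g$,
$$\mathbb E[\zeta\,(g-\gamma Pg)]-(1-\gamma)\mathbb E_\mu[g]=\mathbb E[(\zeta-\zeta^+)\,g].\tag{3}$$
Feasibility says exactly that (3) vanishes for all affine $g$.

## 3 Rectified and Linear Dual Variables

### 3.1 One Rectified Unit Is Always Enough

A *rectified unit* with cap $C$ is a function
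$$\zeta_{b,v}=\min\{C,\max\{0,\;b+v\cdot\phi\}\}.$$
It has $k+1$ parameters, one for each equation in (2).

**Theorem 1.** *Every problem with $\kappa\le C$ has a feasible rectified unit. Every feasible $\zeta$ with values in $[0,C]$ satisfies*
$$|\hat\rho_\zeta-\rho|\le\inf_{f\text{ affine}}\min\left\{2\|Q^\pi-f\|_\infty,\ \sqrt{2C}\,\|Q^\pi-f\|_{L^2(D)}\right\}.$$

*Proof.* Let $Z$ be the polytope of functions $\xi:\operatorname{supp}D\to[0,C]$ with $\mathbb E[\xi]=1$. Since $\kappa\le C$, we have $\xi^+\in Z$ for every $\xi\in Z$. Define
$$\Pi\xi=\arg\min\{\mathbb E[\zeta^2]:\ \zeta\in Z,\ \mathbb E[\zeta\phi]=\mathbb E[\xi\phi]\}.$$
The constraint set contains $\xi$ and varies continuously with $\xi$, by Hoffman's bound. The objective is strictly convex, so $\Pi$ is continuous.

The constraints are polyhedral, so Lagrange multipliers exist. That is, for some $(b,v)$, the function $\Pi\xi$ minimizes $\mathbb E[\zeta^2/2-(b+v\cdot\phi)\zeta]$ over $0\le\zeta\le C$. Minimizing pointwise gives $\Pi\xi=\zeta_{b,v}$.

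By Brouwer's theorem, the map $\xi\mapsto(\Pi\xi)^+$ has a fixed point $\xi\in Z$. The unit $\zeta=\Pi\xi$ has the same affine moments as $\xi=\zeta^+$, so it is feasible.

For the error bound, apply (3) to $Q^\pi$ and to an affine $f$, and subtract:
$$\hat\rho_\zeta-\rho=\mathbb E[(\zeta-\zeta^+)(Q^\pi-f)].$$
Both $\zeta$ and $\zeta^+$ lie in $Z$. Hence $\mathbb E|\zeta-\zeta^+|\le2$ and $\mathbb E[(\zeta-\zeta^+)^2]\le2C$. ∎

### 3.2 The Dimension a Linear Dual Needs

A linear dual class is a vector space $W$ of functions on $\mathbb R^k$, chosen before the problem is seen. We identify $p\in W$ with the weight $p\circ\phi$. The functions may be arbitrary, and there is no bound on their norms or restriction on their signs.

Call $W$ *$C$-universal* if it contains a feasible weight for every problem with $k$ features and $\kappa<C$. For $\gamma=0$, the $k+1$ affine features would suffice for every $C$. Any need for more is caused by the dynamics.

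Our lower bounds give a strong form of failure. A problem is *invisible to $W$* if $|R|\le1$, the function $Q^\pi$ is linear in $\phi$, and
$$\rho=(1-\gamma)/2,\qquad\text{yet}\qquad\mathbb E[\zeta R]=0\ \text{ for all }\zeta\in W.$$
No $\zeta\in W$ is then feasible, since feasibility would give $\mathbb E[\zeta R]=\rho$. Moreover, replacing $R$ by $-R$ reverses the sign of $\rho$ and leaves (1) unchanged for every $\zeta\in W$. No choice of critic or regularizer can tell the two problems apart.

Let $T_n$ be the Chebyshev polynomial of degree $n$. For odd $t\ge-1$, put
$$C_t=\frac{2\gamma}{1+\gamma}\Bigl(1+T_{t+2}(1/\gamma)\Bigr).$$
These thresholds increase to infinity. The first two are $C_{-1}=2$ and $C_1=2(2/\gamma-1)^2$.

**Theorem 2 (Dimension profile).** *Fix $\gamma\in(0,1)$ and $C>2$. Let $t$ be the odd integer with $C_{t-2}<C\le C_t$.*

*(i) For every $k$, the polynomials of degree at most $t$ are $C$-universal.*

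*(ii) Some problem with $k=1$ and $\kappa=C_{t-2}$ is invisible to the polynomials of degree less than $t$.*

*(iii) There is $c=c(\gamma,C)>0$ such that the following holds for all large $k$. For every $W$ with $\dim W\le c\,(k/\log k)^t$, some problem with $X=\{\pm1\}^k$, $\phi(x)=x$ and $\kappa<C$ is invisible to $W$.*

*Hence, for large $k$, the least dimension of a $C$-universal class lies between $c\,(k/\log k)^t$ and $(k+1)^t$.*

The proof is in Appendix A. For fixed $C$ and $\gamma\to1$, the exponent satisfies
$$t\sim\frac{\operatorname{arccosh}(C-1)}{\sqrt{2(1-\gamma)}}.$$
In particular, no dimension polynomial in $k$, $C$ and $1/(1-\gamma)$ suffices. Some values of $t$ follow.

| | $C=3$ | $C=10$ | $C=100$ |
|---|---|---|---|
| $\gamma=0.5$ | 1 | 1 | 3 |
| $\gamma=0.9$ | 3 | 5 | 11 |
| $\gamma=0.99$ | 9 | 19 | 37 |

**Example.** Let $\gamma=2/3$, so that $C_1=8$. Take four states with
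$$\phi=(1,\tfrac13,-\tfrac13,-1),\qquad D=\tfrac18(1,3,3,1),\qquad R=\tfrac16(1,-1,1,-1).$$
The first two states move to the first, and the other two move to the last. The process starts in the first state. Then $\kappa=8$, $Q^\pi=\phi/2$ and $\rho=1/6$.

Here $\mathbb E[\zeta R]$ is a multiple of a third difference of $\zeta$. It vanishes for every affine weight and every squared affine weight. The rectified unit $\max\{0,12\phi-4\}$ is feasible and returns $1/6$.

### 3.3 The Cost of Finding the Unit

Theorem 1 uses a fixed-point argument. The next result shows that finding its solution is as hard as computing Brouwer fixed points in general.

**Theorem 3.** *Fix rational numbers $\gamma\in(0,1)$ and $C\ge40$. The following task is PPAD-complete. Given a problem with rational data, $\kappa\le C$ and features in $[-1,1]^k$, and given $\varepsilon>0$, find a rectified unit that satisfies each equation of (2) to within $\varepsilon$. Hardness holds already for $\varepsilon=\Theta(k^{-2})$.*

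The proof is in Appendix B. Unless PPAD can be solved in polynomial time, no regularizer or optimizer always trains this parametrization to that accuracy in polynomial time. The hardness concerns the parametrization: the value of an explicitly given problem can be computed by solving a linear system.

### 3.4 Consequences for Existing OPE Estimators

- **LSTDQ.** With an intercept, LSTDQ corresponds to affine $\zeta$. It is feasible on every problem with $\kappa<2(2/\gamma-1)^2$, and this constant is best possible.
- **DualDICE, GenDICE, GradientDICE and BestDICE with linear duals.** Invisibility applies to every configuration of (1). Adding $\zeta\ge0$ as a constraint only shrinks the class.
- **Squaring.** Yang et al. enforce positivity by squaring a network output. Squares of affine functions have degree two, so they fail at $\kappa=C_1$, as LSTDQ does. Squares of linear combinations of $m$ fixed features span at most $m^2$ dimensions, so they need $m=\Omega((k/\log k)^{t/2})$. Networks with trained hidden layers are not covered by this bound.
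- **Kernels.** Fix a kernel that is at most one on the diagonal of the cube. Some problem with $\kappa<C$ forces every feasible weight to have RKHS norm $\Omega(k^{t/2})$ (Appendix A.4).
- **Exponential weights.** The class $\exp(b+v\cdot\phi)$ always contains $\varepsilon$-solutions of (2), and finding one is PPAD-hard (Appendix B).

## 4 Related Work

For linear OPE, Perdomo et al. (2023) showed that invertibility of the LSTD matrix is necessary for a class of estimators based on low-order feature moments. Amortila et al. (2023) determined optimal approximation factors in terms of that matrix, and Amortila et al. (2026) developed a corresponding notion of coverage. Theorem 2 allows arbitrary dual features. It locates the exact coverage at which each polynomial degree fails, and shows that no other features do substantially better. We know of no earlier bound of this kind.

That pushforward coverage and value realizability permit learning is due to Xie and Jiang (2021), who use a tournament among candidate value functions. Foster et al. (2022) showed that ordinary concentrability does not suffice. Li and Jiang (2026) learn one weight per sample in finite-horizon problems under value realizability, and with linear features their least-norm weights recover fitted Q-evaluation. Van der Laan and Kallus (2026) iterate a KL projection of $\zeta^+$ and prove convergence to the true ratio when it is realizable. For an unrestricted log-linear class, their fixed points are the solutions of (2), so our hardness result applies to computing those fixed points without ratio realizability.

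Several of our tools are borrowed.

- Clipped affine weights are the truncated calibration weights of Deville and Särndal (1992).
- The error identity in Theorem 1 is the one behind minimax weight learning (Uehara et al., 2020).
- De Farias and Van Roy (2000) used Brouwer's theorem to obtain fixed points in approximate dynamic programming.
- Hiding a measure that annihilates low-degree polynomials on random coordinates follows the pattern matrix method (Sherstov, 2011) and lower bounds for agnostic learning (Dachman-Soled et al., 2015).

The last technique gives approximate orthogonality for functions of bounded norm. Steps 2 and 3 of Appendix A.4 remove the norm bound and make the orthogonality exact.

## 5 Conclusion

With a linear critic, rectifying and normalizing the dual variable changes which problems DICE can solve. Its $k+1$ parameters do the work of $k^{t+o(1)}$ linear ones, at the price of a PPAD-complete search. Our lower bound is worst-case and concerns dual features fixed in advance. It remains open whether its logarithmic factor can be removed, and how many rectified units are needed to make training tractable.

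# Appendix

All problems constructed below have one action, so the elements of $X$ are states.

## A Proof for Theorem 2

### A.1 Chebyshev Identities

For odd $n=2j+1$, define the polynomials
$$\Gamma_n(u)=\frac{1+T_n(u)}{1+u},\qquad p_n(u)=\frac{T_n(u)-u}{u^2-1}.$$
Then $C_{n-2}=2\Gamma_n(1/\gamma)$. The polynomial $p_n$ is odd and has degree $n-2$, with $p_1=0$. Direct substitution gives
$$p_n(u)(u-1)=\Gamma_n(u)-1,\qquad p_n(u)(u+1)=\Gamma_n(-u)-1.\tag{4}$$
The points
$$u_l=(-1)^{l-1}\cos(l\pi/n),\qquad l=1,\dots,j,$$
are interior minima of $T_n$ with value $-1$. They are therefore double roots of $\Gamma_n$. Counting degrees gives
$$\Gamma_n(u)=2^{n-1}\prod_{l=1}^j(u-u_l)^2.$$

For $n\ge3$, let $\Psi(u)=\Gamma_n(|u|)$ when $|u|\ge u_1$, and let $\Psi(u)=0$ otherwise. Since $u_1>0$ is the largest root of $\Gamma_n$, the function $\Psi$ is even, nonnegative and convex. It also satisfies
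$$\Psi(u)\le\min\{\Gamma_n(u),\Gamma_n(-u)\}.\tag{5}$$
To see this, note that $\Gamma_n(-u)-\Gamma_n(u)=2p_n(u)$ by (4), so it suffices to show $p_n\ge0$ on $[u_1,\infty)$. For $u>1$ we have $T_n(u)\ge u$. For $u=\cos\vartheta$ with $0<\vartheta\le\pi/n$, we have $T_n(u)=\cos n\vartheta\le u$ and $u^2<1$.

### A.2 Part (i)

Let $\kappa<C_t$ and $n=t+2$. The system (2) is linear in $\zeta$, and both $\mu$ and $P$ are supported on $\operatorname{supp}D$. By linear duality, it suffices to prove the following: if an affine $f$ satisfies
$$\mathbb E[p(\phi)(f-\gamma Pf)]=0\quad\text{for all polynomials $p$ of degree at most }t,\tag{6}$$
then $f=0$ on $\operatorname{supp}D$.

Put $\kappa'=\max\{\kappa,2\}$, which is less than $C_t$. Order the states by their value of $f$. Let $\xi_+$ be $\kappa'$ times the indicator of the top $1/\kappa'$ of the mass of $D$, splitting a state if necessary. Define $\xi_-$ likewise from the bottom, and put $f_\pm=\mathbb E[\xi_\pm f]$.

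Since $\kappa'\ge2$, we have $\xi_++\xi_-\le\kappa'$. The numbers $f_\pm$ are the extreme means of $f$ over probability densities bounded by $\kappa'$, so
$$f_-\le Pf\le f_+.$$

If $f_+=f_-$, then $f$ is constant on $\operatorname{supp}D$, and (6) with $p=1$ gives $f=0$. Otherwise, set
$$\alpha=\frac{\gamma(f_++f_-)}2,\qquad\beta=\frac{\gamma(f_+-f_-)}2,\qquad u=\frac{f-\alpha}{\beta},\qquad h=\frac{\gamma Pf-\alpha}{\beta}.$$
Then $|h|\le1$. The tail means $u_\pm=\mathbb E[\xi_\pm u]$ satisfy $u_+-u_-=2/\gamma$.

The function $p_n(u)$ has degree at most $t$ in $\phi$. By (6), (4) and (5),
$$0=\mathbb E[p_n(u)(u-h)]\ge\mathbb E\bigl[\min\{\Gamma_n(u),\Gamma_n(-u)\}\bigr]-1\ge\mathbb E[\Psi(u)]-1.$$
On the other hand, $\Psi$ is nonnegative, even and convex, so Jensen's inequality gives
$$\mathbb E[\Psi(u)]\ge\frac{\mathbb E[\xi_+\Psi(u)]+\mathbb E[\xi_-\Psi(u)]}{\kappa'}\ge\frac{\Psi(u_+)+\Psi(-u_-)}{\kappa'}\ge\frac{2\Psi(1/\gamma)}{\kappa'}=\frac{C_t}{\kappa'}>1.$$
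This is a contradiction. ∎

### A.3 Part (ii)

Now take $n=t=2j+1$. Put $y_0=1$ and $y_l=\gamma u_l$ for $1\le l\le j$. Define weights by
$$w_l\ \propto\ \Bigl[y_l\,(y_l-\gamma)\prod_{i\ne l}(y_l^2-y_i^2)\Bigr]^{-1},\qquad\sum_{l=0}^jw_l=\tfrac12.\tag{7}$$
We have $|y_0|>\dots>|y_j|>0$, so the product has sign $(-1)^l$. The factor $y_l(y_l-\gamma)$ has the same sign. Thus all weights are positive.

Consider the signed measure
$$a=\sum_{l=0}^jw_l\,(y_l-\gamma)\,(\delta_{y_l}-\delta_{-y_l}),\qquad\|a\|_1\le2.$$
It annihilates even polynomials by symmetry. An odd polynomial of degree less than $t$ has the form $y\,q(y^2)$ with $\deg q<j$. Its integral against $a$ is a multiple of the $j$-th divided difference of $q$ at $y_0^2,\dots,y_j^2$, which is zero. Hence $a$ annihilates every polynomial of degree less than $t$.

Apply this to $p_t(y/\gamma)$ and use (4). We obtain
$$\sum_lw_l\bigl(\Gamma_t(y_l/\gamma)-1\bigr)=0.$$
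Since $\Gamma_t(u_l)=0$, it follows that $w_0\Gamma_t(1/\gamma)=1/2$. That is, $w_0=1/C_{t-2}$.

Take the states $\pm y_l$, with $D(\pm y_l)=w_l$ and $\phi(y)=y$. Each $y_l$ moves to $1$, each $-y_l$ moves to $-1$, and the process starts at $1$. Set $R=(\phi-\gamma P\phi)/2$.

Then $\kappa=C_{t-2}$, $|R|\le1$, $Q^\pi=\phi/2$ and $\rho=(1-\gamma)/2$. Also $DR=a/2$, which proves invisibility. ∎

### A.4 Part (iii)

We hide the problem of part (ii) along a random sparse direction of the cube, and then perturb it to make it invisible to $W$.

**Setup.** Choose $\varepsilon\in(0,1)$ with
$$\frac{1+2\varepsilon/\gamma}{1-\varepsilon}\,C_{t-2}<C.\tag{8}$$
Let $s=\frac12\min\{\gamma,|y_j|\}$. Let $N$ be the least even integer such that
$$\delta:=2e^{-s^2N/2}\le k^{-2t},$$
so that $N=\Theta(\log k)$. Put $m=\lfloor(\varepsilon/4)^2(k/N)^t\rfloor$. For large $k$ we have $m\ge1$ and $m^2\delta\le1$, and $m\delta\to0$. It suffices to treat every $W$ with $\dim W\le m$.

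Round each $y_l$ to a nearest multiple of $2/N$, and recompute the weights by (7). For large $k$, the ordering and signs used in A.3 are preserved, and $|y_l|>s$ for all $l$. So the weights stay positive, and the new measure $a$ still annihilates polynomials of degree less than $t$. By continuity, $w_0\to1/C_{t-2}$ as $k\to\infty$.

Let $U$ be the uniform distribution on $X=\{\pm1\}^k$. Let $\theta$ be uniform among vectors in $\{0,\pm1\}^k$ with exactly $N$ nonzero entries. Define
$$f_\theta(x)=\frac{\theta\cdot x}N,\qquad G_\theta=\{x:|f_\theta(x)|\le s\},\qquad\eta_\theta=\sum_ya(y)\,U_{\theta,y},$$
where $U_{\theta,y}$ is uniform on the level set $\{f_\theta=y\}$.

By Hoeffding's inequality, the event $x\notin G_\theta$ has probability at most $\delta$. This holds for fixed $\theta$ and $x\sim U$, and also for fixed $x$ and random $\theta$.

**Step 1: $\eta_\theta$ is nearly orthogonal to any fixed function.** For $A\subseteq[k]$, write $\chi_A(x)=\prod_{i\in A}x_i$ and $\theta_A=\prod_{i\in A}\theta_i$.

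The mean of $\chi_A$ under $U_{\theta,y}$ is zero unless $A\subseteq\operatorname{supp}\theta$. In that case it equals $\theta_AK_{|A|}(y)$. Here $K_d$ is the normalized Krawtchouk polynomial, which has degree $d$ in $y$ and is bounded by one at every level. Therefore
$$\eta_\theta(\chi_A)=\theta_A\,c_{|A|},\qquad\text{with }|c_d|\le2\text{ for all $d$, and }c_d=0\text{ for }d<t.$$

The variables $\theta_A$ are pairwise orthogonal, and $\mathbb E_\theta[\theta_A^2]\le(N/k)^{|A|}$. Parseval's identity now gives, for every $p:X\to\mathbb R$,
$$\mathbb E_\theta\bigl[\eta_\theta(p)^2\bigr]\le4\,(N/k)^t\,\|p\|_{L^2(U)}^2.\tag{9}$$

**Step 2: outside a small set, $W$ is controlled by its values on $G_\theta$.** Call a pair $(\theta,x)$ a *spike* if some $p\in W$ has $|p|\le1$ on $G_\theta$ and $|p(x)|>m$.

Consider lists of spikes $(\theta_i,x_i)$ such that $x_l\in G_{\theta_i}$ whenever $l\ne i$. Such a list has length at most $m$. Otherwise, $m+1$ witnesses $p_i$ would give a strictly diagonally dominant matrix $(p_i(x_l))$, and so would be linearly independent.

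Take a longest list, and put
$$X_0=\bigcup_i(X\setminus G_{\theta_i}),\qquad\Theta_0=\{\theta:\ x_i\notin G_\theta\text{ for some }i\}.$$
Each of these sets has probability at most $m\delta$. No spike has both $\theta\notin\Theta_0$ and $x\notin X_0$, because it would extend the list. For such $\theta$ and $x$, scaling gives
$$|p(x)|\le m\max_{G_\theta}|p|\qquad\text{for all }p\in W.$$
Write $\tilde p=p\,1_{X\setminus X_0}$. Splitting $X$ into $G_\theta$ and its complement, we obtain
$$\|\tilde p\|_{L^2(U)}^2\le(1+m^2\delta)\max_{G_\theta}|p|^2\le2\max_{G_\theta}|p|^2\qquad(\theta\notin\Theta_0,\ p\in W).\tag{10}$$

**Step 3: exact orthogonality.** The space $\{\tilde p:p\in W\}$ has dimension at most $m$ and does not depend on $\theta$. Sum (9) over an orthonormal basis of this space and apply Markov's inequality. With probability at least $1/2$,
$$\eta_\theta(\tilde p)^2\le8m\,(N/k)^t\,\|\tilde p\|_{L^2(U)}^2\qquad\text{for all }p\in W.\tag{11}$$

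The average of $U_{\theta,y}$ over $\theta$ is $U$. So each of the events $U_{\theta,1}(X_0)>\varepsilon$ and $U_{\theta,-1}(X_0)>\varepsilon$ has probability at most $m\delta/\varepsilon$. For large $k$, we can therefore fix $\theta\notin\Theta_0$ that satisfies (11) and $U_{\theta,\pm1}(X_0)\le\varepsilon$.

By (10), (11) and the choice of $m$,
$$|\eta_\theta(\tilde p)|\le\varepsilon\max_{G_\theta}|p|\qquad\text{for all }p\in W.$$
The Hahn–Banach theorem gives a signed measure $\nu$ on $G_\theta$ with $\|\nu\|_1\le\varepsilon$ and $\nu(p)=-\eta_\theta(\tilde p)$ for all $p\in W$. Hence
$$\eta=\eta_\theta1_{X\setminus X_0}+\nu$$
annihilates $W$.

**Step 4: the problem.** Write $f=f_\theta$. Assign a sign $\sigma(x)$ to each state:

- $\sigma=1$ on the levels $f=y_l$;
- $\sigma=-1$ on the levels $f=-y_l$;
- $\sigma=-\operatorname{sign}\nu$ on the support of $\nu$;
- $\sigma=1$ elsewhere.

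The first three sets are disjoint, because the $|y_l|$ are distinct and exceed $s$.

From $x$, move to a uniform point of $\{f=\sigma(x)\}\setminus X_0$. Start at a uniform point of $\{f=1\}\setminus X_0$. Then $Pf=\sigma$. With $R=(f-\gamma\sigma)/2$, we have $|R|\le1$, $Q^\pi=f/2$ and $\rho=(1-\gamma)/2$.

Let $D'=\eta/(f-\gamma\sigma)$ on the support of $\eta$, and $D'=0$ elsewhere. On the level $\pm y_l$, this is $w_lU_{\theta,\pm y_l}$ restricted to $X\setminus X_0$. On $G_\theta$ it lies between $0$ and $2|\nu|/\gamma$, because $|f|\le\gamma/2$ there. So $D'$ is a nonnegative measure of mass at most $1+2\varepsilon/\gamma$.

Let $D$ be its normalization. Since $DR$ is a multiple of $\eta$, the problem is invisible to $W$.

Finally, $D'$ is uniform on each set $\{f=\pm1\}\setminus X_0$, and gives each a mass of at least $w_0(1-\varepsilon)$. Therefore
$$\kappa\le\frac{1+2\varepsilon/\gamma}{w_0(1-\varepsilon)},$$
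which is less than $C$ for large $k$, by (8). ∎

**Kernels.** Take $N$ to be a large even constant, and carry out Step 4 with $X_0=\emptyset$ and $\nu=0$. Then $\kappa=1/w_0<C$, and every feasible weight satisfies $\eta_\theta(\zeta)=1-\gamma$.

An orthonormal basis $(p_i)$ of the RKHS has $\sum_ip_i(x)^2\le1$. Summing (9) over this basis gives a $\theta$ for which $\eta_\theta$ has dual norm at most $2(N/k)^{t/2}$. Every feasible weight therefore has norm at least $\frac12(1-\gamma)(k/N)^{t/2}$.

## B Proof for Theorem 3

**Membership.** We use the following result of Etessami and Yannakakis (2010, Proposition 2.2). Consider self-maps $F$ of rational polytopes that are computable in polynomial time and have Lipschitz constant $2^{\mathrm{poly}}$. Then finding $\xi$ with $\|F(\xi)-\xi\|_\infty\le\varepsilon$ is in PPAD.

Take $F(\xi)=(\Pi\xi)^+$ from the proof of Theorem 1. It is computable in polynomial time by convex quadratic programming (Kozlov et al., 1980).

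For the Lipschitz bound, specify which coordinates of $\Pi\xi$ equal $0$ and which equal $C$. The remaining coordinates form the least-norm solution of a rational linear system whose right side is affine in $\xi$. So the continuous map $\Pi$ agrees at each point with one of finitely many affine maps, each with coefficients of polynomial bit length. This gives the required bound.

If $\|F(\xi)-\xi\|_\infty\le\varepsilon$, then $\zeta=\Pi\xi$ has mean one and
$$|\mathbb E[(\zeta-\zeta^+)\phi_i]|=|\mathbb E[(\xi-F(\xi))\phi_i]|\le\varepsilon.$$
Its parameters $(b,v)$ can be recovered by linear programming.

**The source problem.** An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to two kinds of gate.

- NOR has two distinct inputs. It outputs $1$ if both are $0$, and outputs $0$ if either is $1$.
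- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**The construction.** Define a nonnegative matrix $(a_{ij})$ as follows.

- For a NOR gate with inputs $u,v$ and output $w$, set $a_{wu}=a_{wv}=2$.
- For a PURIFY gate with input $u$ and outputs $v,w$, add nodes $v',w'$. Set $a_{v'u}=2$, $a_{w'u}=5$ and $a_{vv'}=a_{ww'}=2$.

All other entries are zero. Let $n$ be the total number of nodes, and put
$$\tau=\frac1{40},\qquad K=\lceil5n/\gamma\rceil,\qquad\varepsilon=\frac{\tau}{2nK}.$$

Node $i$ has a block of three states $(i,\psi)$, with $\psi\in\{-K,0,1\}$. Their probabilities under $D$ are $\tau/n$, $(1-2\tau)/n$ and $\tau/n$. The $k=2n$ features are the block indicators $1_i$ and the functions $(\psi/K)1_i$.

The initial state is uniform over the states $(i,1)$. A transition first picks a block $i$ uniformly. If the current state is $(j,1)$, it lands at $(i,-K)$ with probability $na_{ij}/(\gamma(K+1))$, which is at most one. In all other cases it lands at $(i,1)$. Every initial or transition probability is at most $1/n$, so $\kappa\le40$.

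**The equations.** Let the unit $\zeta$ solve (2) to within $\varepsilon$. Put
$$y_i=\tau\zeta(i,1),\qquad z_i=y_i-K\tau\zeta(i,-K),\qquad s_i=1-\sum_ja_{ij}y_j.$$
After multiplication by $n$ and $nK$ respectively, the exact equations for $1_i$ and $(\psi/K)1_i$ read
$$n\mathbb E[\zeta1_i]=1-\gamma+\gamma\mathbb E[\zeta],\qquad z_i=1-\gamma+\gamma\mathbb E[\zeta]-\sum_ja_{ij}y_j.$$
Since $|\mathbb E[\zeta]-1|\le\varepsilon$ and $(nK+1)\varepsilon\le\tau$, we obtain
$$|n\mathbb E[\zeta1_i]-1|\le\tau,\qquad|z_i-s_i|\le\tau.\tag{12}$$

We claim that
$$z_i\le y_i\le\max\{z_i+\tau,\ 3\tau\}.\tag{13}$$
The first inequality follows from $\zeta\ge0$. For the second, suppose $y_i>3\tau$, so that $\zeta(i,1)>3$. By (12),
$$\zeta(i,0)\le\frac{1+\tau}{1-2\tau}<2.$$
On block $i$, the unit clips some affine function $b_i+v_i\psi$. Thus $b_i<2$ and $v_i>1$. This forces $\zeta(i,-K)=0$, and hence $y_i=z_i$.

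**Decoding.** Give node $i$ the value $0$ if $y_i\le3\tau$, the value $1$ if $y_i\ge1/2$, and $\bot$ otherwise. By (12) and (13),
$$s_i\le0\ \Rightarrow\ \text{value }0,\qquad s_i\ge\tfrac35\ \Rightarrow\ \text{value }1.$$

At a NOR gate, an input of value $1$ gives $s_w\le0$. Two inputs of value $0$ give $s_w\ge1-12\tau>3/5$. So the gate is satisfied.

At a PURIFY gate, the auxiliary nodes behave as follows.

- If $u$ has value $1$, then $s_{v'},s_{w'}\le0$, so both have value $0$.
- If $u$ has value $0$, then $s_{v'},s_{w'}\ge1-15\tau>3/5$, so both have value $1$.
- In every case, either $y_u\ge1/5$ and $w'$ has value $0$, or $y_u<1/5$ and $v'$ has value $1$.

By the same two implications, $v$ and $w$ negate $v'$ and $w'$ whenever those lie in $\{0,1\}$. So this gate is also satisfied, and the assignment solves the Pure-Circuit instance. ∎

**Exponential weights.** The hardness proof uses the form of $\zeta$ only through nonnegativity and (13). For $\zeta=\exp(b_i+v_i\psi)$ and $y_i>3\tau$, the same estimates give $e^{b_i}<2$ and $e^{v_i}>3/2$. Since $K\ge15$,
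$$y_i-z_i\le2\tau K(2/3)^K\le\tau.$$
So (13) still holds, and hardness follows.

To see that approximate solutions exist, let the features lie in $[-1,1]^k$. Replace $\Pi\xi$ by the log-linear probability density with the same feature mean as $(1-\varepsilon/2)\xi+\varepsilon/2$. This mean lies in the relative interior of the convex hull of $\phi(\operatorname{supp}D)$, where that density exists and depends continuously on the mean. Brouwer's theorem applies as in Theorem 1, and the resulting weight satisfies (2) to within $\varepsilon$.
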